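\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=4cm]{geometry}

\title[Discrete-time Hawkes processes with inhibition: the baseline matters]{Stationarity of discrete-time Hawkes processes with inhibition: the baseline matters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tX}{\tilde X}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\setlist[enumerate]{label=\textup{(\roman*)}}

\begin{document}

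\begin{abstract}
We consider the discrete-time Hawkes process with inhibition, in which $\tX_n$ has, given the past, the Poisson law with parameter
\[
\bigl(a_1\tX_{n-1}+\dots+a_p\tX_{n-p}+\lambda\bigr)_+ .
\]
The stability conditions of Costa, Maillard and Muraro involve only the coefficients $a_i$, and they yield geometric ergodicity. We show that a general necessary and sufficient condition for the existence of a stationary version can have neither feature. For $p=4$, $a_2=0$, $a_3>1$, $0<a_4<1$ and $a_1$ below an explicit negative bound, a stationary version exists if and only if $\lambda>(\log a_3)/\zeta$, where $\zeta>0$ solves $\zeta=1-e^{-a_3\zeta}$. Thus \emph{raising} the baseline stabilises the process. Above the threshold, we find the exact order of the rate of convergence, which is polynomial, and of the stationary tail, which is a negative power of the logarithm. For every $p\ge6$, we also construct a non-empty open set of coefficients on which a stationary version exists if and only if $\lambda\le -a_3$, with $a_3<0$. The dependence on the baseline is therefore not confined to boundary cases.
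\end{abstract}

\maketitle

\section{Introduction}

A Hawkes process \cite{hawkes} has two ingredients: a baseline, which is the rate of spontaneous events, and a kernel, which describes how each event modifies the rate of later ones. For a non-negative kernel their roles are well separated. Whether there is a stationary version of finite intensity is decided by the kernel, and the baseline only sets the level of activity.

When the kernel takes negative values, one speaks of \emph{inhibition}. The classical sufficient conditions for stability \cite{BM,CGMT} still bear on the kernel alone, but they are not necessary. To approach an exact condition, Costa, Maillard and Muraro \cite{CMM2,CMM3} studied the following model. Fix $p\ge1$, real coefficients $a_1,\dots,a_p$, a baseline $\lambda>0$ and initial values $\tX_0,\dots,\tX_{-p+1}$ in $\N=\{0,1,\dots\}$. For $n\ge1$, conditionally on the past,
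\begin{equation}\label{eq:model}
\tX_n\sim\mathcal P\Bigl(\bigl(a_1\tX_{n-1}+\dots+a_p\tX_{n-p}+\lambda\bigr)_+\Bigr),
\end{equation}
where $\mathcal P$ is the Poisson law and $t_+=\max(t,0)$. For $p=2$, they found a curve in the plane $(a_1,a_2)$ that separates geometric ergodicity from transience \cite{CMM2}. In \cite{CMM3}, as a step towards a general condition, they proved geometric ergodicity when $\sum_i(a_i)_+<1$, and gave further regions of geometric ergodicity and of transience for $p=3$. None of these regions depends on $\lambda$.

In this paper, we give two families of examples that limit how far such results can be extended. The first has memory four, with $a_2=0$ and three free coefficients. It is null recurrent for $\lambda\le\lambda_*$ and positive recurrent for $\lambda>\lambda_*$, where $\lambda_*$ is explicit. When the stationary law exists, it has no moment of any positive order, and it is approached at a polynomial rate. The second family is an open subset of $\R^p$, for any $p\ge6$, on which the stationary version disappears when $\lambda$ exceeds a positive threshold. So for $p\ge6$, no condition on $a_1,\dots,a_p$ alone characterises the existence of a stationary version, even if one discards a set of coefficients that is nowhere dense or has measure zero.

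It is known that an intercept can matter at a unit root, that is, when the deterministic dynamics neither grows nor decays exponentially. For $p=1$ and $a_1=1$, the model \eqref{eq:model} is a critical branching process with immigration, which is null recurrent for small $\lambda$ and transient for large $\lambda$ \cite{pakes}. The closest recent result that we know of is due to Lu and Zhu \cite{LZ}. They show that the softplus INGARCH$(1,1)$ model with a unit root is stationary exactly when its intercept is negative, and that it then has a power-law tail. In both cases a larger intercept makes the process less stable. In our first family the effect is the opposite one, and the deterministic dynamics has exponentially growing solutions. This recalls noise-induced stabilisation of planar flows \cite{AKM,HM}, although convergence there is exponential. Finally, Baeumer and Kresin \cite{BK} proved that stationarity is undecidable for multivariate Hawkes processes with inhibition in continuous time. Their obstruction is of a different kind: the baselines are fixed, and the dimension is unbounded.

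\section{Main results}

\subsection{The general setting}

The sequence $X_n=(\tX_n,\dots,\tX_{n-p+1})$ is a Markov chain on $\N^p$. We denote its transition matrix by $P$ and its law started from $x$ by $\P_x$. We write $|\cdot|$ for the maximum norm, $\zero=(0,\dots,0)$, and
\[
s(x)=(a_1x_1+\dots+a_px_p+\lambda)_+,\qquad \tau=\inf\{n\ge1:X_n=\zero\}.
\]
We have $P^p(x,\zero)>0$ for all $x$, and $P(\zero,\zero)>0$. Hence a stationary version of \eqref{eq:model} exists if and only if $\E_\zero[\tau]<\infty$, and the unique invariant probability is then
\begin{equation}\label{eq:pi}
\pi(y)=\frac1{\E_\zero[\tau]}\sum_{n\ge0}\P_\zero(\tau>n,\ X_n=y).
\end{equation}
If $\tau$ is almost surely finite from every initial state, the chain is called \emph{positive recurrent} or \emph{null recurrent} according as $\E_\zero[\tau]$ is finite or infinite. As in \cite{CMM2}, it is \emph{geometrically ergodic} if $\|P^n(x,\cdot)-\pi\|_{TV}$ decays exponentially for every $x$, and \emph{transient} if, from every initial state, each state is almost surely visited finitely often.

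Removing the noise and the baseline leaves the \emph{skeleton}
\[
F(x)=\bigl((a_1x_1+\dots+a_px_p)_+,\,x_1,\dots,x_{p-1}\bigr),\qquad x\in\R_+^p,
\]
a Lipschitz and positively homogeneous map.

\subsection{A four-parameter process}\label{sec:four}

For $p=4$ we write $(a_1,a_2,a_3,a_4)=(a,b,c,d)$, and we assume
\begin{equation}\label{H}
c>1,\qquad 0<d<1,\qquad a\le-\frac{20\,c^6}{d^2(1-d)}. \tag{H}
\end{equation}
The bound on $a$ has not been optimised. Let $\zeta\in(0,1)$ be the positive solution of $\zeta=1-e^{-c\zeta}$, that is, the survival probability of a Galton--Watson process with offspring law $\mathcal P(c)$. Put
\[
\lambda_*=\frac{\log c}{\zeta},\qquad \alpha=\frac{\lambda}{\lambda_*}.
\]
We write $f\asymp g$ if $f/g$ lies between two positive constants depending only on $a,c,d,\lambda$.

\begin{thm}\label{thm:main}
Assume \eqref{H}. There exists $b_0>0$, depending only on $a,c,d$, such that the following holds for every $\lambda>0$.
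\begin{enumerate}
\item If $b<0$, the chain is transient.
\item If $0<b\le b_0$, the chain is geometrically ergodic.
\item If $b=0$, then $\tau$ is almost surely finite from every initial state, and
\[
\P_\zero(\tau>n)\asymp n^{-\alpha},\qquad n\ge1 .
\]
In particular, the chain is null recurrent if $\lambda\le\lambda_*$ and positive recurrent if $\lambda>\lambda_*$.
\end{enumerate}
\end{thm}

For instance, the process with coefficients $(-10^4,0,2,2/3)$ has a stationary version exactly when $\lambda>\lambda_*\approx0.87$. Note also that it is excitation at lag two that gives stability, while any amount of inhibition at that lag destroys it.

The next result describes the stationary regime in case (iii).

\begin{thm}\label{thm:tails}
Assume \eqref{H}, $b=0$ and $\lambda>\lambda_*$. Then, for $r\ge2$ and $n\ge1$,
\[
\pi(\{x:x_1>r\})\asymp(\log r)^{1-\alpha},\qquad \|P^n(\zero,\cdot)-\pi\|_{TV}\asymp n^{1-\alpha}.
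\]
\end{thm}

A single kernel thus produces every polynomial rate of convergence as $\lambda$ varies. The case $b=0$ lies on the boundary of the region of geometric ergodicity, but the threshold $\lambda_*$ can also be seen from inside that region.

\begin{cor}\label{cor:limit}
Assume \eqref{H}, and write $\pi_b$ for the invariant probability with parameter $b$, when it exists. Let $b\downarrow0$. If $\lambda>\lambda_*$, then $\pi_b\to\pi_0$ in total variation. If $\lambda\le\lambda_*$, then $\pi_b(x)\to0$ for every $x\in\N^4$.
\end{cor}

\subsubsection*{Heuristics}
Let $b=0$. During a long excursion, the trajectory has the form
\[
\dots,\ 0,\ Q_{j},\ H_{j},\ 0,\ Q_{j+1},\ H_{j+1},\ \dots
\]
We think of $H$ as a host and of $Q$ as a parasite. The host grows like $c^j$ and forces the zeros. It does not act on the parasite, which is a branching process with offspring law $\mathcal P(c)$ and immigration $\mathcal P(\lambda)$, so that $Q_j\sim Wc^j$ for some random $W>0$. The parasite inhibits the host. Since both grow at the same rate, $c^{-j}H_j$ decreases linearly, and the host survives for a time of order $1/W$. After its collapse the trajectory decays, at a rate governed by $d$.

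Long excursions therefore come from small values of $W$, and a larger baseline makes these less likely. The exponent $\alpha$ is the one in the small value probabilities of $W$, studied by Chu, Li and Ren \cite{CLR}. We prove the estimates that we need directly.

\subsection{An open set of parameters}

Theorem \ref{thm:main}(iii) requires one coefficient to vanish. With a slightly longer memory, the baseline matters on a set of full dimension.

\begin{thm}\label{thm:open}
Let $p\ge6$ and $\mathbf a^*=(0,\frac1{32},0,-128,-\frac18,4,0,\dots,0)\in\R^p$. There exists $\varepsilon>0$ such that the following holds for every $\mathbf a=(a_1,\dots,a_p)$ in the non-empty open set
\[
\mathcal O=\bigl\{\mathbf a\in\R^p:\ |\mathbf a-\mathbf a^*|<\varepsilon,\quad a_i<a_3<0\ \text{ for all odd } i\ne3\bigr\}.
\]
\begin{enumerate}
\item If $\lambda\le-a_3$, there is an invariant probability, and $P^n(\zero,\cdot)$ converges to it exponentially fast in total variation.
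\item If $\lambda>-a_3$, the chain is transient, and there is no invariant probability.
\end{enumerate}
\end{thm}

Here the values at even times and those at odd times form two populations that inhibit each other. Each is stable when alone, but together they can grow exponentially. The baseline decides whether the second population can appear while the first is present. In case (i) there are other initial states, which cannot be reached from $\zero$, from which the law of $X_n$ does not converge (see Section \ref{sec:transopen}).

We do not know whether geometric ergodicity from \emph{every} initial state can depend on $\lambda$ on an open set of coefficients. Nor do we claim that the memories four and six are minimal.

\section{Recurrence}

\subsection{The skeleton and a drift criterion}

For any coefficients, any $\lambda>0$ and any $m\ge1$, there is a constant $C_m$ such that
\begin{equation}\label{eq:approx}
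\E_x|X_m-F^m(x)|\le C_m(1+|x|)^{1/2},\qquad x\in\N^p .
\end{equation}
For $m=1$ the left-hand side is at most $\lambda+\sqrt{s(x)}$. The general case follows by induction, using Jensen's inequality, the Lipschitz property of $F$, and the bound
\begin{equation}\label{eq:mean}
\E_x[1+|X_n|]\le\Lambda^n(1+|x|),\qquad \Lambda=2+\lambda+\textstyle\sum_i|a_i| .
\end{equation}

The next lemma is a form of the classical principle that a stable skeleton gives an ergodic chain \cite{CT}. See \cite[Theorem 6.1]{BK} for Hawkes processes in continuous time.

\begin{lemma}\label{lem:drift}
Let $E\subset\N^p$ contain $\zero$ and satisfy $P(x,E)=1$ for $x\in E$. Suppose that, for some $m\ge1$, we have $|F^m(x)|\le|x|/4$ on $E$. Then the chain restricted to $E$ is geometrically ergodic.
\end{lemma}

\begin{proof}
Let $V_0(x)=1+|x|$. By \eqref{eq:approx}, $P^mV_0\le\frac12V_0+K$ on $E$ for some constant $K$. The function $V=\sum_{j=0}^{m-1}2^{j/m}P^jV_0$ then satisfies
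\[
PV=2^{-1/m}(V-V_0+2P^mV_0)\le2^{-1/m}V+2K .
\]
As $V\ge V_0$, there are $\beta<1$ and a finite set $D$ with $PV\le\beta V+2K\one_D$ on $E$. For a chain on a countable set with an accessible aperiodic state, this drift condition implies geometric ergodicity; see \cite[Theorem 15.1.3]{DMPS} and \cite[Proposition 3.3]{CMM3}.
\end{proof}

\subsection{Approximate orbits}\label{sec:orbits}

In Sections \ref{sec:orbits}--\ref{sec:upper}, Section \ref{sec:lower} and the appendix, we take $p=4$ and assume \eqref{H}. We put
\[
A=-a,\qquad \ell(x)=-Ax_1+cx_3+dx_4 .
\]
Since $d^2(1-d)\le4/27$, we have
\begin{equation}\label{eq:A}
A\ge135\,c^6,\qquad A\ge c^3/d^2,\qquad A\ge20\,c^2/(1-d).
\end{equation}
The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on $a,c,d,\lambda$, but not on $b$. In the present subsection they do not depend on $\lambda$ either.

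Lemma \ref{lem:drift} does not apply when $b=0$, because $F^3$ multiplies $(c,0,0,1)$ by $c$. We show instead that a trajectory that stays close to the skeleton has at most one phase of sustained growth, and that this phase comes first.

\begin{definition}
Let $\delta\ge0$. A \emph{$\delta$-orbit of length $N$} is a sequence $u_{-3},\dots,u_N$ of non-negative reals such that the vectors $U_n=(u_n,\dots,u_{n-3})$ satisfy $U_0\ne\zero$ and
\[
|u_{n+1}-\ell(U_n)_+|\le\delta|U_n|,\qquad 0\le n<N .
\]
We put $y_n=cu_{n-1}+du_{n-2}$, and we call $n\in\{0,\dots,N\}$ a \emph{peak} if $2Ay_n<(c-1)u_n$.
\end{definition}

At a peak we have $u_n>\max(u_{n-1},u_{n-2})$, because $2Ad\ge c$. If $\delta\le d/2$, then
\begin{equation}\label{eq:comparable}
\frac{d}{2(1+A)}\,|U_n|\le|U_{n+1}|\le3c\,|U_n| .
\end{equation}
The upper bound is clear. So is the lower bound, unless $|U_n|=u_{n-3}$, and in that case it follows from $du_{n-3}\le u_{n+1}+Au_n+\delta|U_n|$.

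The next two lemmas concern exact orbits. Their proofs are computations, given in Appendix \ref{app}.

\begin{lemma}\label{lem:back}
If a $0$-orbit of length $4$ satisfies $2Ay_4\le(c-1)u_4$, then $1$ is a peak, $\ell(U_1)<0$ and $u_4>\frac{c+1}2u_1$.
\end{lemma}

\begin{lemma}\label{lem:decay}
Let $J=\lceil4c/(c-1)\rceil$. There exists $\gamma<1$ such that every $0$-orbit of length $3J$ for which $0$ is not a peak satisfies $u_{3J}<\gamma\max_{-3\le i<3J}u_i$.
\end{lemma}

\begin{prop}\label{prop:orbit}
There exist $\delta\in(0,d/2]$, $\rho\in(0,1)$ and $C$ with the following property. Consider a $\delta$-orbit of length $N$, and let $T$ be its last peak, with $T=0$ if there is none.
\begin{enumerate}
\item If $n\ge4$ is a peak, then $n-3$ is a peak and $\ell(U_{n-3})\le-\delta|U_{n-3}|$.
\item For $0\le m\le n\le T$, we have $|U_m|\le C\rho^{n-m}|U_n|$.
\item For $T\le m\le n\le N$, we have $|U_n|\le C\rho^{n-m}|U_m|$.
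\end{enumerate}
If moreover the orbit takes integer values, then
\begin{equation}\label{eq:integer}
\sum_{n=0}^N|U_n|^{-1}\le C,\qquad N\le C\bigl(1+T+\log|U_0|\bigr).
\end{equation}
\end{prop}

\begin{proof}
We claim that for $\delta$ small enough, every $\delta$-orbit satisfies (i) together with
\begin{align}
u_n&\ge\tfrac{c+1}2\,u_{n-3}&&\text{if $n\ge4$ is a peak,}\label{eq:up}\\
u_{n+3J}&\le\gamma\max_{n-3\le i<n+3J}u_i&&\text{if $0\le n\le N-3J$ is not a peak.}\label{eq:down}
\end{align}
Otherwise one of these three statements has counterexamples along a sequence $\delta\to0$. After a shift of time, we may assume that $n=N=4$ for (i) or \eqref{eq:up}, and that $n=0$, $N=3J$ for \eqref{eq:down}. After scaling, we may assume $|U_0|=1$. By \eqref{eq:comparable}, a subsequence converges to a $0$-orbit. The hypotheses of Lemmas \ref{lem:back} and \ref{lem:decay} are closed conditions, so the relevant one holds for the limit. The conclusions are strict inequalities, so they hold far enough along the subsequence. This contradiction proves the claim.

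By (i), every $n\in[1,T]$ congruent to $T$ modulo $3$ is a peak. For such $n\ge4$, \eqref{eq:up} gives $|U_n|=u_n$, and for such $n\ge7$ it gives $|U_n|\ge\frac{c+1}2|U_{n-3}|$. With \eqref{eq:comparable}, this proves (ii).

Let $m\ge T$. The terms $u_i$ with $m-3\le i\le\min(m+3J,N)$ are at most $C|U_m|$. By \eqref{eq:down}, each later term is at most $\gamma$ times the largest of the preceding $3J+3$ terms. This proves (iii).

For an integer orbit, \eqref{eq:comparable} gives $|U_n|\ge1$ for all $n$. Hence $|U_n|^{-1}\le C\rho^n$ for $n\le T$, and $|U_n|^{-1}\le C\rho^{N-n}$ for $n\ge T$, which bounds the sum. Finally, $1\le|U_N|\le C\rho^{N-T}(3c)^T|U_0|$ gives the bound on $N$.
\end{proof}

From now on $\delta$ is fixed as in Proposition \ref{prop:orbit}, and we set $b_0=\delta/4$.

\subsection{Proof of Theorem \ref{thm:main}(ii)}

Let $0<b\le b_0$. A non-zero trajectory $U_n=F^n(U_0)$, $0\le n\le N$, of the skeleton is a $\delta$-orbit. Let $n\ge4$ be a peak. Proposition \ref{prop:orbit}(i) gives $u_{n-2}=(\ell(U_{n-3})+bu_{n-4})_+=0$. It follows that
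\[
u_{n-1}\ge bu_{n-3}+cu_{n-4},\qquad 0<u_n=cu_{n-3}+du_{n-4}-Au_{n-1}\le cu_{n-3},
\]
and therefore
\[
\frac{u_{n-1}}{u_n}\ge\frac{u_{n-4}}{u_{n-3}}+\frac bc .
\]
This ratio lies in $[0,1]$ at every peak, so $T\le3+3c/b$. By Proposition \ref{prop:orbit}(iii) and \eqref{eq:comparable}, $|U_N|\le C\rho^N(3c/\rho)^{3+3c/b}|U_0|$. Lemma \ref{lem:drift} applies with $E=\N^4$. \qed

\subsection{Upper bound on the return time}\label{sec:upper}

\begin{prop}\label{prop:upper}
For $0\le b\le b_0$, $x\in\N^4$ and $n\ge1$, we have $\P_x(\tau>n)\le C(1+|x|)^\alpha n^{-\alpha}$.
\end{prop}

We first bound the lifetime of the host. For $k\ge0$, let
\[
G_k=\{\tX_{3j-2}=0\text{ for }0\le j\le k\}\cap\{\tX_{3j}>0\text{ for }1\le j\le k\}.
\]

\begin{lemma}\label{lem:host}
For $b\ge0$, $x\in\N^4$ and $k\ge1$, we have $\P_x(G_k)\le C(1+|x|)^\alpha k^{-\alpha}$.
\end{lemma}

\begin{proof}
Put $t=1/(1+|x|)$, $\eta=(c-1)/(2c)$ and $g(v)=c(1-e^{-v})$. We may assume that $tk$ exceeds a large constant, since otherwise the bound is trivial.

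\smallskip
\noindent\underline{\textbf{Step 1:} two auxiliary sequences.}
Define
\begin{align*}
\theta_0&=\eta tc^{-k},&\theta_{m+1}&=c\phi_m,\quad\text{where }\phi_m=e^{\theta_m}-1,\\
v_0&=A\phi_0,&v_{m+1}&=g(v_m)+A\phi_{m+1}-d\phi_m .
\end{align*}
The sequence $(\phi_m)$ increases, and $\phi_m\ge\theta_m\ge c^m\theta_0$. The inequality $1/(e^\theta-1)\ge1/\theta-1$ gives $1/\theta_m\ge c^{-m}/\theta_0-1/(c-1)$. By the choice of $\eta$, we get $\theta_m\le2c^m\theta_0$ for $m\le k+1$, and so
\begin{equation}\label{eq:phi}
\sum_{m=0}^k\phi_m\le Ct .
\end{equation}

As $A-d\ge1$, we have $v_0\ge\theta_0$ and $v_{m+1}\ge g(v_m)+c^{m+1}\theta_0$. The iterate $g^{\circ m}$ is increasing and $c^m$-Lipschitz on $\R_+$, so induction gives
\[
v_m\ge g^{\circ m}\bigl((m+1)\theta_0\bigr)>0 .
\]
From $1/g(v)\le(1+1/v)/c$ we also get $g^{\circ m}(c^{-m})\ge1-1/c$ for all $m$.

Let $l=\lfloor\log_c(\eta tk/2)\rfloor$. Since $tk$ is large, $1\le l\le k/2$. If $m=k-l+i$ with $0\le i<l$, then $(m+1)\theta_0\ge c^{-(k-l)}$, and hence $v_m\ge g^{\circ i}(1-1/c)$. The function $g$ is increasing and strictly concave, its positive fixed point is $c\zeta$, and $g'(c\zeta)<1$. Thus $g^{\circ i}(1-1/c)$ tends to $c\zeta$ geometrically fast. We conclude that
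\begin{equation}\label{eq:v}
\sum_{m=0}^{k-1}(1-e^{-v_m})\ge\zeta l-C\ge\zeta\log_c(tk)-C .
\end{equation}

\smallskip
\noindent\underline{\textbf{Step 2:} an exponential estimate.}
Write $H_j=\tX_{3j}$ and $Q_j=\tX_{3j-1}$. On $G_{j-1}\cap\{\tX_{3j-2}=0\}$, the variable $Q_j$ is drawn with parameter $\lambda+bH_{j-1}+cQ_{j-1}\ge\lambda+cQ_{j-1}$. Then $H_j$ is drawn with parameter $\mu_+$, where $\mu=\lambda+cH_{j-1}+dQ_{j-1}-AQ_j$. For any real $\mu$, a variable $H\sim\mathcal P(\mu_+)$ satisfies $\E[e^{\theta_mH}\one_{H>0}]\le e^{\phi_m\mu}$, since the left-hand side vanishes when $\mu\le0$. Set
\[
Z_j=\one_{G_j}\exp\bigl(\theta_{k-j}H_j-(v_{k-j}-A\phi_{k-j})Q_j\bigr),\qquad0\le j\le k .
\]
Let $j\ge1$ and $m=k-j$. Integrating first over $H_j$ and then over $Q_j$, we find
\begin{align*}
\E_x[Z_j\mid X_0,\dots,X_{3j-3}]
&\le\one_{G_{j-1}}e^{\phi_m(\lambda+cH_{j-1}+dQ_{j-1})-(1-e^{-v_m})(\lambda+cQ_{j-1})}\\
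&=Z_{j-1}\,e^{\lambda\phi_m-\lambda(1-e^{-v_m})}.
\end{align*}
Now $Z_k\ge\one_{G_k}$, while $Z_0\le e^{(1+A)\phi_k|x|}\le C$ by \eqref{eq:phi}. Using \eqref{eq:phi} and \eqref{eq:v}, we obtain $\P_x(G_k)\le Ce^{-\lambda\zeta\log_c(tk)}=C(tk)^{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $L=\max(1,4\lambda/\delta)$, so that
\begin{equation}\label{eq:L}
0\le bx_2+\lambda\le\delta|x|/2\qquad\text{whenever }|x|\ge L .
\end{equation}
We cut the trajectory at the stopping time
\[
\sigma=\inf\bigl\{n\ge1:\ |X_{n-1}|<L\ \text{ or }\ |\tX_n-\ell(X_{n-1})_+|>\delta|X_{n-1}|\bigr\}.
\]
If $\sigma>N\ge1$, then $\tX_{-3},\dots,\tX_N$ is an integer $\delta$-orbit.

\smallskip
\noindent\underline{\textbf{Step 1:} the length of one piece.}
We show that
\begin{equation}\label{eq:sigma}
\P_x(\sigma>N)\le C(1+|x|)^\alpha N^{-\alpha},\qquad N>0 .
\end{equation}
We may assume that $N$ is an integer and that $N/(1+|x|)$ exceeds a large constant. By \eqref{eq:integer}, there is then a deterministic integer $k\ge\kappa N$ such that, on $\{\sigma>N\}$, the last peak satisfies $T\ge3k+6$. On this event, Proposition \ref{prop:orbit}(i) provides $r\in\{4,5,6\}$ such that $r,r+3,\dots,r+3k$ are peaks. At each of these times $n$ we have $\tX_n>0$. We also have $s(X_{n-3})=0$, by Proposition \ref{prop:orbit}(i) and \eqref{eq:L}, and hence $\tX_{n-2}=0$ almost surely. So the trajectory shifted by $r$ belongs to $G_k$. Moreover $|X_r|\le(3c)^6|x|$. We apply the Markov property and Lemma \ref{lem:host} at each of the three possible times $r$, and \eqref{eq:sigma} follows. In particular $\sigma<\infty$ almost surely.

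\smallskip
\noindent\underline{\textbf{Step 2:} the end of one piece.}
If $|x|\ge L$ and $\sigma=1$, then \eqref{eq:L} gives $|\tX_1-s(x)|>\delta|x|/2$. As $s(x)\le C|x|$, the Chernoff bound shows that this event has probability at most $2e^{-\kappa|x|}$. By the Cauchy--Schwarz inequality,
\[
\E_x\bigl[(1+|X_1|)^\alpha\one_{\sigma=1}\bigr]\le\frac C{1+|x|} .
\]
This also holds for the finitely many $x$ with $|x|<L$, after increasing $C$. The Markov property and \eqref{eq:integer} now give, uniformly in $x$,
\begin{equation}\label{eq:end}
\E_x\bigl[(1+|X_\sigma|)^\alpha\bigr]\le C\,\E_x\Bigl[\sum_{n=0}^{\sigma-1}\frac1{1+|X_n|}\Bigr]\le C .
\end{equation}

\smallskip
\noindent\underline{\textbf{Step 3:} putting the pieces together.}
Let $0=\sigma_0<\sigma_1<\cdots$ be the successive iterates of $\sigma$. By \eqref{eq:end}, there is a constant $R$ with $\P_x(|X_{\sigma_1}|\le R)\ge1/2$ for all $x$. From a state of norm at most $R$, the next four values all vanish with probability at least $\kappa$. Since $\sigma_5\ge\sigma_1+4$, we get $\P_x(\tau\le\sigma_5)\ge\kappa/2$ for all $x$. Hence $\P_x(\tau>\sigma_i)\le Ce^{-\kappa i}$.

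Since $\sum_{i\ge0}\frac1{2(i+1)^2}<1$, the strong Markov property and \eqref{eq:sigma} yield
\begin{align*}
\P_x(\tau>n)&\le\sum_{i\ge0}\P_x\Bigl(\tau>\sigma_i,\ \sigma_{i+1}-\sigma_i>\frac n{2(i+1)^2}\Bigr)\\
&\le Cn^{-\alpha}\sum_{i\ge0}(i+1)^{2\alpha}\,\E_x\bigl[\one_{\tau>\sigma_i}(1+|X_{\sigma_i}|)^\alpha\bigr].
\end{align*}
The expectation equals $(1+|x|)^\alpha$ for $i=0$. For $i\ge1$ it is at most $C\,\P_x(\tau>\sigma_{i-1})\le Ce^{-\kappa i}$, by \eqref{eq:end} applied at time $\sigma_{i-1}$. Summing over $i$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:open}(i)}

Let $p\ge6$, and write $F_{\mathbf a}$ for the skeleton with coefficients $\mathbf a$. Let $\mathcal E$ be the closed cone of those $x\in\R_+^p$ whose non-zero coordinates all have indices of the same parity.

\smallskip
\noindent\underline{\textbf{Step 1:} the chain cannot leave $\mathcal E$.}
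Let $\mathbf a\in\mathcal O$, $\lambda\le-a_3$ and $x\in\mathcal E\cap\N^p$. If $x$ is supported on even indices, or is $\zero$, then the next state is supported on odd indices. If $x\ne\zero$ is supported on odd indices, then $s(x)\le(a_3+\lambda)_+=0$, and the next state is supported on even indices.

\smallskip
\noindent\underline{\textbf{Step 2:} the skeleton contracts on $\mathcal E$.}
The odd coefficients of $\mathbf a^*$ are non-positive. So a trajectory of $F_{\mathbf a^*}$ started in $\mathcal E$ vanishes at every second time, and its remaining values $(v_n)_{n\ge-2}$ satisfy
\[
v_n=\bigl(\tfrac1{32}v_{n-1}-128v_{n-2}+4v_{n-3}\bigr)_+,\qquad n\ge1 .
\]
Put $w_n=v_n+128v_{n-2}$. Then
\[
v_n=\bigl(\tfrac1{32}w_{n-1}-128v_{n-2}\bigr)_+,\qquad w_n=\max\bigl(\tfrac1{32}w_{n-1},\,128v_{n-2}\bigr),
\]
and $w_n=w_{n-1}/32$ whenever $v_n>0$. In particular, for $n\ge2$,
\begin{equation}\label{eq:vw}
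v_{n-1}>0\quad\Longrightarrow\quad v_n\le w_{n-2}/1024 .
\end{equation}
We claim that $128v_n\le\frac12\max(w_{n-2},w_{n-5})$ for $n\ge5$. If $v_{n-1}>0$, this follows from \eqref{eq:vw}. If $v_{n-1}=0$, then $v_n=(4v_{n-3}-128v_{n-2})_+$, and there are two cases. When $v_{n-4}=0$, we have $v_{n-2}\ge v_{n-3}/32$, so $v_n=0$. When $v_{n-4}>0$, \eqref{eq:vw} gives $128v_n\le512v_{n-3}\le w_{n-5}/2$. This proves the claim, and hence
\[
w_{n+2}\le\tfrac12\max(w_{n+1},w_{n-2},w_{n-5}),\qquad n\ge5 .
\]
Consequently there is $m$ such that $|F^m_{\mathbf a^*}(x)|\le|x|/8$ on $\mathcal E$. The map $(\mathbf a,x)\mapsto F_{\mathbf a}^m(x)$ is continuous, and homogeneous in $x$. If $\varepsilon$ is small enough, we therefore have $|F_{\mathbf a}^m(x)|\le|x|/4$ on $\mathcal E$ for all $\mathbf a\in\mathcal O$. Lemma \ref{lem:drift} applies with $E=\mathcal E\cap\N^p$. \qed

\section{Long excursions: proofs of Theorems \ref{thm:main}(iii) and \ref{thm:tails}}\label{sec:lower}

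\subsection{Lower bound on the return time}

We produce a long excursion by delaying the first successful immigrant of the parasite.

\begin{prop}\label{prop:lower}
If $b=0$, then for all $k\ge1$,
\[
\P_\zero\bigl(\tX_{3j+1}\ge c^j\text{ for }0\le j\le k\bigr)\ge\kappa k^{-\alpha}.
\]
\end{prop}

\begin{proof}
Let $h\ge\max(2,\lambda)$ be an integer, to be chosen independently of $k$. Let $Q$ be the branching process with immigration defined by $Q_0=0$ and $Q_j\sim\mathcal P(\lambda+cQ_{j-1})$. Conditionally on the whole process $Q$, define $H_0=h$ and, successively,
\[
H_j\sim\mathcal P(\mu_j),\qquad\mu_j=(\lambda+cH_{j-1}+dQ_{j-1}-AQ_j)_+ .
\]
Let $\Gamma$ be the event that $h/2\le c^{-j}H_j\le2h$ for $0\le j\le k$. On $\Gamma$ we have $\lambda-AH_j+dH_{j-1}\le0$ for $0\le j\le k$, where $H_{-1}=0$. Hence each path $(0,Q_1,H_1,\dots,0,Q_k,H_k)$ in $\Gamma$ has the same probability for the auxiliary process as for $(\tX_1,\dots,\tX_{3k})$ under $\P_{(h,0,0,0)}$. Since $P(\zero,(h,0,0,0))>0$, it is enough to prove that $\P(\Gamma)\ge\kappa k^{-\alpha}$.

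\smallskip
\noindent\underline{\textbf{Step 1:} a weak parasite.}
Let $S=\sum_{j=1}^kc^{-j}Q_j$ and $m=\lceil\log_ck\rceil$. Let $B$ be the event that all immigrants of generations $1,\dots,m$ have finitely many descendants. By Poisson thinning,
\[
\P(B)=e^{-\lambda\zeta m}\ge e^{-\lambda\zeta}k^{-\alpha}.
\]
Given $B$, each of these generations receives $\mathcal P(\lambda(1-\zeta))$ immigrants. Their families are Galton--Watson processes conditioned on extinction, which have offspring mean $c(1-\zeta)<1$ \cite[Section I.12]{AN}. Later immigrants are independent of $B$. Thus
\[
\E[Q_j\mid B]\le\lambda j+\frac{\lambda c^{j-m}}{c-1},\qquad
\E[S\mid B]\le S_0:=\lambda\sum_{j\ge1}jc^{-j}+\frac\lambda{c-1}.
\]
Markov's inequality gives $\P(S\le2S_0)\ge\P(B)/2$.

\smallskip
\noindent\underline{\textbf{Step 2:} the host survives.}
Condition on $Q$, and suppose that $S\le2S_0$. Write $c^{-j}H_j=h+M_j+D_j$, where
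\[
M_j=\sum_{i=1}^jc^{-i}(H_i-\mu_i),\qquad D_j=\sum_{i=1}^jc^{-i}(\mu_i-cH_{i-1}).
\]
Since $|\mu_i-cH_{i-1}|\le\lambda+dQ_{i-1}+AQ_i$, we have $|D_j|\le C(1+S_0)\le h/4$ for $j\le k$, provided $h$ is large. The process $M$ is a martingale, so $\E[H_j\mid Q]\le2hc^j$ and
\[
\E[M_k^2\mid Q]=\sum_{j=1}^kc^{-2j}\,\E[H_j\mid Q]\le\frac{2h}{c-1}.
\]
By Doob's inequality, $\P(\max_{j\le k}|M_j|>h/4\mid Q)\le32/(h(c-1))$, which is at most $1/2$ for large $h$. Therefore $\P(\Gamma)\ge\P(B)/4$.
\end{proof}

On the event of Proposition \ref{prop:lower} we have $\tau>3k+1$. Propositions \ref{prop:upper} and \ref{prop:lower} together prove Theorem \ref{thm:main}(iii).

\subsection{Proof of Theorem \ref{thm:tails}}

Here $\alpha>1$. By \eqref{eq:pi} and Proposition \ref{prop:lower},
\[
\pi(x_1>r)\ge\kappa\sum_{k>\log_cr}k^{-\alpha}\ge\kappa(\log r)^{1-\alpha}.
\]
For the reverse inequality, split the sum in \eqref{eq:pi} at $n_0=\log r/(2\log\Lambda)$. By \eqref{eq:mean} and Proposition \ref{prop:upper},
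\[
\pi(x_1>r)\le\sum_{0\le n\le n_0}\frac{\Lambda^n}r+C\sum_{n>n_0}n^{-\alpha}\le C(\log r)^{1-\alpha}.
\]

Taking $r=(2\Lambda)^n$ and using \eqref{eq:mean} again, we find
\[
\|P^n(\zero,\cdot)-\pi\|_{TV}\ge\pi(x_1>r)-\P_\zero(\tX_n>r)\ge\kappa n^{1-\alpha}-2^{-n}.
\]
This gives the lower bound on the distance for large $n$, and then for all $n$, because the distance is non-increasing.

For the upper bound we use the following renewal estimate, which is the scalar case of \cite[Theorem 1.1]{gouezel}. If an aperiodic renewal process has inter-arrival tail $O(n^{-\alpha})$ with $\alpha>1$, then the probability of a renewal at time $n$ differs from its limit by $O(n^{1-\alpha})$. Thus $|P^n(\zero,\zero)-\pi(\zero)|\le Cn^{1-\alpha}$. Decomposing at the last visit to $\zero$ and comparing with \eqref{eq:pi}, we get
\[
\sum_y|P^n(\zero,y)-\pi(y)|\le\sum_{k=0}^n|P^{n-k}(\zero,\zero)-\pi(\zero)|\,\P_\zero(\tau>k)+\sum_{k>n}\P_\zero(\tau>k).
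\]
The terms with $k\le n/2$ contribute at most $Cn^{1-\alpha}\E_\zero[\tau]$. The others contribute at most $\sum_{k>n/2}\P_\zero(\tau>k)\le Cn^{1-\alpha}$. \qed

\subsection{Proof of Corollary \ref{cor:limit}}

The probability of each finite path is continuous in $b$. By Scheff\'e's lemma, the law of $(X_0,\dots,X_n)$ under $\P_\zero$ is therefore continuous in $b$ for the total variation distance.

If $\lambda>\lambda_*$, Proposition \ref{prop:upper} gives a summable bound on $\P_\zero(\tau>n)$ that is uniform in $b\in[0,b_0]$. Dominated convergence in \eqref{eq:pi} shows that $\pi_b\to\pi_0$ pointwise, and hence in total variation.

If $\lambda\le\lambda_*$, Fatou's lemma and Theorem \ref{thm:main}(iii) show that $\E_\zero[\tau]\to\infty$, so $\pi_b(\zero)\to0$. For fixed $x$, we have $\pi_b(x)P^4(x,\zero)\le\pi_b(\zero)$, and $P^4(x,\zero)$ is bounded below uniformly in $b\in[0,b_0]$. Hence $\pi_b(x)\to0$. \qed

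\section{Transience}

Both remaining statements follow from the next lemma. It adapts the argument of \cite[Lemma 4.1]{CMM3} to a cone that the skeleton maps into its own interior. Interiors are taken relative to $\R_+^p$.

\begin{lemma}\label{lem:cone}
Let $\mathcal C\subset\R_+^p$ be a closed cone and let $m\ge1$. Suppose that $F^m(x)\in\operatorname{int}\mathcal C$ and $|F^m(x)|>|x|$ for all $x\in\mathcal C\setminus\{\zero\}$. Then $\P_x(|X_{km}|\to\infty)\ge1/2$ for all but finitely many $x\in\mathcal C\cap\N^p$. If infinitely many states of $\mathcal C$ can be reached from $\zero$, the chain is transient.
\end{lemma}

\begin{proof}
By compactness and homogeneity, there is $\eta>0$ such that, for $x\in\mathcal C\setminus\{\zero\}$, every $y\in\R_+^p$ with $|y-F^m(x)|\le\eta|x|$ lies in $\mathcal C$ and satisfies $|y|\ge(1+\eta)|x|$. By \eqref{eq:approx}, the probability that $X_m$ is not such a point is $O(|x|^{-1/2})$. Summing over successive blocks of $m$ steps, we see that $|X_{km}|\ge(1+\eta)^k|x|$ for all $k$ with probability $1-O(|x|^{-1/2})$. This proves the first claim.

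Now let $x$ be a state as in the first claim that can be reached from $\zero$. If $\zero$ were recurrent, the chain started from $x$ would almost surely visit $\zero$ infinitely often. As $P(\zero,\zero)>0$, it would also do so at infinitely many multiples of $m$, a contradiction. So $\zero$ is almost surely visited finitely often, from any initial state. The same holds for every other state, since every state leads to $\zero$.
\end{proof}

\subsection{Case $p=4$, $b<0$: proof of Theorem \ref{thm:main}(i)}

In this case the host suppresses its parasite. Let $x^*=(c,0,0,1)$. The skeleton started from $x^*$ produces the values $0,0,c^2,0,0,c^3$. Each of the four zeros is the positive part of a strictly negative number, because $ac+d<0$ and $b<0$. Started from $x$ close to $x^*$, the skeleton therefore produces $0,0,u,0,0,cu$, with $u$ close to $c^2$. That is, $F^6(x)=ux^*$. A small closed conical neighbourhood of $x^*$ thus satisfies the assumptions of Lemma \ref{lem:cone} with $m=6$. It contains $(\lfloor ci\rfloor,0,0,i)$ for all large $i$, and these states can be reached from $\zero$ in four steps. \qed

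\subsection{Case $p\ge6$, $\lambda>-a_3$: proof of Theorem \ref{thm:open}(ii)}\label{sec:transopen}

For $h,h'>0$ with $1/2\le h/h'\le2$, consider the two-sided sequence given by $u_{3n}=2^nh$ for even $n$, by $u_{3n}=2^nh'$ for odd $n$, and by $u_i=0$ for all other $i$. It is a trajectory of $F_{\mathbf a^*}$. Indeed, at times $3n$, $3n+1$ and $3n+2$, the argument of the positive part is respectively
\[
4u_{3n-6}=u_{3n}>0,\qquad-128u_{3n-3}<0,\qquad\tfrac1{32}u_{3n}-\tfrac18u_{3n-3}\le0 .
\]
Let $\Sigma$ be the closed cone formed by $\zero$ and all the states $(u_0,\dots,u_{-p+1})$ obtained in this way. On $\Sigma$, the map $F_{\mathbf a^*}^{6p}$ is multiplication by $4^p$.

\smallskip
\noindent\underline{\textbf{Step 1:} $\Sigma$ attracts a neighbourhood in finite time.}
Let $x^*\in\Sigma\setminus\{\zero\}$. Let $(u_i)$ now be the trajectory of $F_{\mathbf a^*}$ from a point $x$ close to $x^*$, and write $u_{3n}=2^nh_n$ and $u_{3n+2}=2^nz_n/32$. All indices $n$ below are at most $2p$. If $x$ is close enough to $x^*$, the strict inequalities above persist, so that $u_{3n+1}=0$ and $h_n>0$ for $n\ge0$. For $n\ge2$ the recursion then reads
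\begin{equation}\label{eq:hz}
h_n=h_{n-2}-z_{n-2},\qquad z_n=(h_n+z_{n-2}-2h_{n-1})_+=(h_{n-2}-2h_{n-1})_+ .
\end{equation}
For $x^*$ we have $h\le h'$ or $h'\le h$. So for $x$ close to $x^*$, there is one parity such that $h_{n-2}<2h_{n-1}$ for all $n\ge2$ of that parity. For these $n$, we get $z_n=0$, and $h_n$ takes a constant value $\bar h$. For $n\ge5$ of the other parity, $h_{n-2}\le h_{n-4}$ gives
\[
h_n=h_{n-2}-(h_{n-4}-2\bar h)_+\le2\bar h .
\]
Hence $z_n=0$ for all $n\ge7$. By \eqref{eq:hz}, the sequence $(h_n)_{n\ge7}$ is then $2$-periodic, with consecutive ratios in $[1/2,2]$. The state at time $6p$ involves only the $u_i$ with $i\ge5p+1\ge31$, so $F_{\mathbf a^*}^{6p}(x)\in\Sigma$.

\smallskip
\noindent\underline{\textbf{Step 2:} a trapping cone.}
Let $\mathcal C=\{x\in\R_+^p:\operatorname{dist}(x,\Sigma)\le\eta|x|\}$. By Step 1, compactness and homogeneity, we can fix $\eta>0$ so that $F_{\mathbf a^*}^{6p}(x)\in\Sigma$ and $|F_{\mathbf a^*}^{6p}(x)|\ge2|x|$ for all $x\in\mathcal C$. Since $\Sigma\setminus\{\zero\}\subset\operatorname{int}\mathcal C$, the assumptions of Lemma \ref{lem:cone} hold for $\mathbf a^*$ with $m=6p$. By continuity, they hold for every $\mathbf a\in\mathcal O$ if $\varepsilon<1$ is small enough. The first part of that lemma shows that, for any $\lambda>0$, the laws of $X_n$ are not tight when the chain starts from a large state of $\mathcal C$.

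\smallskip
\noindent\underline{\textbf{Step 3:} reaching the cone.}
Let $\lambda>-a_3$. Starting from $\zero$, consider the values $1,0,0,2,0,0,4,0,0,8,\dots$ A zero always has positive probability. The value $1$ is drawn with parameter $\lambda>0$, and the value $2$ with parameter $\lambda+a_3>0$. For $n\ge2$, the value $2^n$ is drawn with parameter at least
\[
4\cdot2^{n-2}-\varepsilon\sum_{i\ge1}2^{n-i}=(1-\varepsilon)2^n>0 .
\]
So infinitely many states of $\Sigma$ can be reached from $\zero$, and Lemma \ref{lem:cone} shows that the chain is transient. \qed

\appendix

\section{Proofs of the lemmas on exact orbits}\label{app}

A $0$-orbit satisfies $u_n=(y_{n-2}-Au_{n-1})_+$. Hence, for $n\ge1$,
\begin{equation}\label{eq:basic}
y_{n-2}\le u_n+Au_{n-1},\qquad\text{with equality if }u_n>0 .
\end{equation}
Suppose that $n\ge0$, $u_{n+1}=0$ and $u_{n+3}>0$. Then $u_{n+2}=y_n$ and $u_{n+3}=cu_n+du_{n-1}-Ay_n$. Since $0\le du_{n-1}\le y_n$, we have in this case
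\begin{equation}\label{eq:three}
y_{n+3}=cy_n,\qquad cu_n-Ay_n\le u_{n+3}\le cu_n-(A-1)y_n .
\end{equation}

\subsection{Proof of Lemma \ref{lem:back}}

If $u_4=0$, the hypothesis gives $u_3=u_2=0$, and \eqref{eq:basic} gives $u_1=0$. This contradicts \eqref{eq:comparable}, so $u_4>0$. By \eqref{eq:basic} and the hypothesis,
\[
y_1\le u_3+Au_2\le\frac Ad\,y_4\le\frac{c-1}{2d}\,u_4,\qquad
u_4\le y_2\le cu_1+\frac dc\,y_1\le cu_1+\frac{c-1}{2c}\,u_4 .
\]
It follows that
\[
0<u_4\le\frac{2c^2}{c+1}\,u_1,\qquad y_1\le\frac{c^2(c-1)}{d(c+1)}\,u_1 .
\]
Next, \eqref{eq:basic} with $n=1$ gives $cu_{-2}\le u_1+Au_0$. Using $A\ge c^3/d^2$ and $2A>c+1$, we obtain
\[
y_0\le\frac dc\,u_1+\frac{Ad}c\,u_0+cu_{-1}\le u_1+\frac{Ad}{c^2}\,y_1\le\Bigl(1+A\,\frac{c-1}{c+1}\Bigr)u_1<Au_1 .
\]
Thus $\ell(U_1)=y_0-Au_1<0$, and $u_2=0$. We may now use \eqref{eq:three} with $n=1$, and the hypothesis yields
\[
2Acy_1\le(c-1)\bigl(cu_1-(A-1)y_1\bigr).
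\]
If $y_1>0$, this implies $2Ay_1<(c-1)u_1$. If $y_1=0$, the same inequality holds because $u_1>0$. So $1$ is a peak. Finally, $u_4\ge cu_1-Ay_1>\frac{c+1}2u_1$. \qed

\subsection{Proof of Lemma \ref{lem:decay}}

Let $M=\max_{-3\le i<3J}u_i>0$ and $\beta=2c/A$. Call $n\in\{0,\dots,3J\}$ \emph{large} if $u_n>\beta M$. If $n<3J$ is large, then $Au_n>2cM\ge y_{n-1}$, so $u_{n+1}=0$. Hence \eqref{eq:three} applies whenever $n$ and $n+3$ are both large.

Suppose that $0,3,\dots,3J$ are all large. Iterating \eqref{eq:three} gives
\[
0<c^{-J}u_{3J}\le u_0-\frac{J(A-1)}c\,y_0\le u_0-\frac{2A}{c-1}\,y_0 ,
\]
so $0$ is a peak, which is excluded. Therefore either $u_{3J}\le\beta M$, or there is $n\in\{3,6,\dots,3J\}$ such that $n,n+3,\dots,3J$ are large and $n-3$ is not.

If $n=3J$, then $u_{3J}\le cu_{n-3}+du_{n-4}\le(c\beta+d)M$. If $n<3J$, we have
\begin{align*}
u_{n+3}&=cu_n-(Ac-d)u_{n-1}-Adu_{n-2},\\
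cu_n&=c^2u_{n-3}+cdu_{n-4}-Acu_{n-1},\\
cdu_{n-4}&\le dy_{n-3}\le du_{n-1}+Adu_{n-2},
\end{align*}
where the last two lines come from \eqref{eq:basic} at times $n$ and $n-1$. Adding them up,
\[
u_{n+3}\le c^2u_{n-3}-2(Ac-d)u_{n-1}\le c^2\beta M .
\]
By \eqref{eq:three}, each further block of three steps multiplies the value by at most $c$. As $n\ge3$, we get $u_{3J}\le c^J\beta M$.

In all cases $u_{3J}\le\max(c\beta+d,\,c^J\beta)\,M$. By \eqref{eq:A}, $c\beta\le(1-d)/10$. Also $c^J\le c^{5+4/(c-1)}\le e^4c^5$, so that $c^J\beta\le2e^4/135<1$. Any $\gamma$ strictly between $\max(c\beta+d,\,c^J\beta)$ and $1$ has the required property. \qed

\end{document}
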